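# LAST-ITERATE EXPONENTS OF THE PROXIMAL-PROJECTION METHOD WITH WELL-CONDITIONED LEGENDRE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Kassay proved convergence in finite dimensions of their proximal-projection method, which includes the Bregman proximal point method. We study the residual after $N$ steps on solvable problems. The worst case is taken over the operator and over all Legendre functions on $\mathbb R^d$ that are $1/\kappa$-strongly convex with $\kappa$-Lipschitz gradient, for fixed $d\ge2$ and $\kappa>1$. Put $n=\lfloor d/2\rfloor$. For the proximal point method applied to skew-symmetric matrices, the exact order is $N^{-1/F_{n+2}}$, where $F_k$ is the $k$-th Fibonacci number. For arbitrary maximal monotone operators, and for the proximal-projection method with a $D_f$-coercive operator and a fixed convex constraint set, the best exponent lies between $2^{-n-1}$ and $2^{5-n}$.

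*Key words:* Bregman distance, $D_f$-coercive operator, $D_f$-nonexpansivity pole, proximal point method, proximal-projection method, adiabatic invariant.

## 1. Introduction

Throughout, $X=\mathbb R^d$ carries the Euclidean norm $|\cdot|$, with $d\ge2$ and $n=\lfloor d/2\rfloor$. We fix $\kappa>1$ and denote by $\mathcal F_\kappa$ the class of functions $f$ for which both $f-\frac1{2\kappa}|\cdot|^2$ and $\frac\kappa2|\cdot|^2-f$ are convex. These are Legendre functions with $\kappa$-Lipschitz gradients, and the class is closed under Fenchel conjugation. The Bregman distance $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ satisfies
$$\tfrac1{2\kappa}|x-y|^2\le D_f(y,x)\le\tfrac\kappa2|x-y|^2. \tag{1.1}$$
Butnariu and Kassay [5] considered the following problem.

**Problem 1.1.** *For an operator $A:X\to2^X$ and a set $C\subseteq X$, find a zero of $A$ in $C$.*

With a fixed constraint set, their *proximal-projection method* starts at $x^0\in C$, selects $a^k\in Ax^k$, and sets
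$$u^k=\nabla f^*(\nabla f(x^k)-a^k),\qquad x^{k+1}=\arg\min_{x\in C}D_f(x,u^k). \tag{1.2}$$

**Assumption 1.1.** *The function $f$ belongs to $\mathcal F_\kappa$. The set $C\subseteq\operatorname{dom}A$ is closed and convex, and contains a zero $x^*$ of $A$ with $|x^0-x^*|\le1$. The operator $A$ is $D_f$-coercive on $C$, that is,*
$$\langle a-b,\nabla f^*(\nabla f(x)-a)-\nabla f^*(\nabla f(y)-b)\rangle\ge0\qquad(x,y\in C,\ a\in Ax,\ b\in Ay).$$

Under this assumption the iterates converge to a solution [5, Theorem 5.1]. By [5, Lemmas 3.4 and 3.5], the case $C=X$ includes the *proximal point method*
$$a^k=\nabla f(x^k)-\nabla f(x^{k+1})\in Bx^{k+1} \tag{1.3}$$
for a maximal monotone operator $B$ with $0\in Bx^*$.

We ask how strong a rate can be added to these convergence statements. Let $\mathcal R_N$ be the supremum of $|a^N|$ over all data satisfying Assumption 1.1. Let $\mathcal R_N^{\rm mon}$ be the same supremum for (1.3), and let $\mathcal R_N^{\rm sk}$ be the supremum for (1.3) with $B$ a skew-symmetric matrix. The last class contains the unconstrained bilinear saddle point problems. Clearly $\mathcal R_N^{\rm sk}\le\mathcal R_N^{\rm mon}\le\mathcal R_N$. In each supremum, both $f$ and the operator may depend on $N$.

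Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Theorems 3.1 and 4.1 show that, up to constants depending on $d$ and $\kappa$,
$$\mathcal R_N^{\rm sk}\asymp N^{-1/F_{n+2}}. \tag{1.4}$$
In dimensions $2,4,6,8,10$ the exact exponents are therefore $\frac12,\frac13,\frac15,\frac18,\frac1{13}$, however close $\kappa$ is to $1$. Theorems 3.2 and 5.1 give
$$N^{-2^{5-n}}\lesssim\mathcal R_N^{\rm mon}\lesssim N^{-2^{-n}},\qquad \mathcal R_N\lesssim N^{-2^{-n-1}}. \tag{1.5}$$
This determines the best exponent in the general case up to an absolute factor. It is of order $2^{-d/2}$.

For $f=\frac12|\cdot|^2$, the residual of (1.3) is $O(N^{-1/2})$ in every dimension, by Brézis and Lions [4]. Gu and Yang [11] found the exact constant, which is attained by a $2\times2$ skew-symmetric matrix; see also [10]. For general $f$, rates for averaged iterates are classical [12], and local last-iterate rates under a second-order condition are given in [3]. The closest negative results known to us are those of Cai et al. [6, 7]. They exclude uniform last-iterate rates for several optimistic methods in matrix games, using equilibria near the boundary of the simplex. Our examples have no boundary, and $\nabla f$ is an arbitrarily small Lipschitz perturbation of the identity.

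The proofs borrow several ideas. Prescribing the iterates and then interpolating the function is familiar from [15]. For skew $B$, (1.3) discretizes a Hamiltonian system, and Section 4 is a quantitative form of the adiabatic invariance of the area enclosed by a planar orbit [1, §52]. Section 3 defeats this invariance with an additional degree of freedom, in the spirit of Fermi acceleration [14]. The packing argument in Section 5 is related to those used for self-contracted curves [8].

The Fibonacci numbers arise as follows. A rotation of frequency $\nu$ can excite a faster rotation of frequency $\omega$, with the help of a third one of frequency $\Omega>\omega$, once $\nu$ is of order $\omega\Omega$. Along a chain of rotations, each exponent is then the sum of the two preceding ones.

## 2. Interpolation, Mixed Areas and Partial Minimization

This section collects the facts used later. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\kappa$. We identify a Euclidean plane with $\mathbb C$.

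**Lemma 2.1** (Whitney–Glaeser; see [9], [2]). *Let finitely many points $\xi_k\in X$, numbers $\phi_k$ and vectors $e_k$ satisfy, for all $k,l$,*
$$|e_k-e_l|\le\eta|\xi_k-\xi_l|,\qquad|\phi_l-\phi_k-\langle e_k,\xi_l-\xi_k\rangle|\le\eta|\xi_k-\xi_l|^2. \tag{2.1}$$
*Then some $\Phi\in C^1(X)$ has $\Phi(\xi_k)=\phi_k$, $\nabla\Phi(\xi_k)=e_k$ and a $K_d\eta$-Lipschitz gradient, where $K_d$ depends only on $d$.*

**Lemma 2.2** (Minkowski; see [13, Section 7.2]). *Let $S,S'$ be nonempty compact convex sets in the plane, where $S$ has a $C^1$ boundary with outer unit normal $\mathbf n$. Then*
$$\int_{\partial S}\max_{u\in S'}\langle\mathbf n,u\rangle\,ds\ge2\sqrt{\operatorname{area}S\cdot\operatorname{area}S'},$$
*with equality when $S'=S$.*

**Lemma 2.3.** *Let $H\in\mathcal F_\kappa$ on an orthogonal sum $X_1\oplus X_2$, let $G(\xi_2)=\min_{\xi_1}H(\xi_1,\xi_2)$, and let $(x_1,x_2)=\nabla H(\xi_1,\xi_2)$. Then $G\in\mathcal F_\kappa$ and*
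$$H(\xi_1,\xi_2)-G(\xi_2)\asymp|x_1|^2,\qquad|\nabla G(\xi_2)-x_2|\lesssim|x_1|.$$

**Proof.** The conjugate $G^*$ is the restriction of $H^*$ to $X_2$. The minimizer $\hat\xi_1$ satisfies $\nabla H(\hat\xi_1,\xi_2)=(0,\nabla G(\xi_2))$, and hence $|\xi_1-\hat\xi_1|\asymp|x_1|$. Now use (1.1) for $H$ and the Lipschitz continuity of $\nabla H$. $\square$

## 3. Slowly Convergent Proximal Point Sequences

In this section we construct a curve that passes its energy to faster and faster rotations. We then show that its values at integer times are the gradients $\nabla f(x^k)$ along a proximal point sequence.

### 3.1. The curve

Fix $p\ge2$ and integers $0<\alpha_1<\dots<\alpha_p$ such that $\beta_j:=2\alpha_j-\alpha_{j+1}\ge1$. Fix $L\ge36$ and let $M$ be a large integer. In Section 3, implied constants may also depend on $L$ and on the $\alpha_j$, and $o(\cdot)$ refers to $M\to\infty$, uniformly in time. Put
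$$\omega_j=M^{-\alpha_j}/L,\qquad m_j=M^{\beta_j},\qquad\Omega_j=m_j\omega_j.$$
Then
$$\omega_{j+1}=L\omega_j\Omega_j,\qquad m_j\to\infty,\qquad\Omega_j\to0. \tag{3.1}$$

Let the space be an orthogonal sum of planes, among them the *main planes* $\Pi_1,\dots,\Pi_p$. To each $j<p$ assign an *auxiliary plane* different from $\Pi_j,\dots,\Pi_p$. As an exception, if $(\alpha_1,\alpha_2)=(2,3)$ we allow $j=1$ to have no auxiliary plane.

The curve $\xi(t)$ starts at $t=0$ and is defined on consecutive intervals
$$\mathcal C_p,\ \mathcal T_{p-1},\ \mathcal C_{p-1},\ \dots,\ \mathcal C_2,\ \mathcal T_1,$$
which we call *coasts* and *transfers*. The coast $\mathcal C_j$ has length $(1+o(1))\omega_j^{-2}$. From the beginning of $\mathcal T_j$ onward (from time $0$ if $j=p$), the component of $\xi$ in $\Pi_j$ is $r_j(t)e^{-i\omega_jt}$. We set $r_p(0)=1/2$, and $\dot r_j=-\omega_j^2r_j/2$ outside $\mathcal T_j\cup\mathcal T_{j-1}$. All components not specified are zero.

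To describe $\mathcal T_j$, write $\nu=\omega_{j+1}$, $\omega=\omega_j$, $m=m_j$ and $\Omega=\Omega_j$. Let $y,u,z$ be the components in $\Pi_{j+1}$, $\Pi_j$ and the auxiliary plane, with moduli $r_y,r_u,r_z$. Put $w=\omega r_u$. At the beginning of $\mathcal T_j$ the modulus $r_u$ jumps from $0$ to $\nu^3$, and we denote by $R$ the value of $r_y$ at that time.

*With an auxiliary plane*, set
$$\mu=m\nu=L\Omega^2,\qquad P=1+\tfrac{36}L\sin\mu t,\qquad h=1+\cos\mu t,$$
$$\lambda=LPh\sin\mu t-\tfrac12(1+P^3h^2).$$
Define $z=r_z\exp(-i\Omega\int_0^tP)$ and
$$r_z=\frac{hr_u}{m},\qquad\dot r_u=\lambda\omega^2r_u,\qquad\frac{d}{dt}r_y^2=-\nu^2r_y^2-\dot Pr_z^2. \tag{3.2}$$
The transfer begins at a zero of $h$ and ends at the first zero of $h$ after $r_u$ reaches $R/10$. Its *coupling* is the function
$$\phi=-\tfrac{18}L|z|^2\sin(m\arg y).$$

*Without an auxiliary plane*, we have $\omega=m\nu$ and $\omega m^2=1/L$. We put $z=0$ and
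$$\dot r_u=\omega^2r_u,\qquad\frac d{dt}r_y^2=-\nu^2r_y^2-3w^2,\qquad\phi=\tfrac32\omega|u|^2\sin(\arg u-m\arg y), \tag{3.3}$$
and stop when $r_u=R/10$. Here, and on the coasts, we read $h$ as $0$.

We check that the construction can be carried out. The function $\lambda$ is periodic with mean $\bar\lambda\ge18-\frac{33}2>1$; in case (3.3) put $\bar\lambda=1$. On $\mathcal T_j$ we thus have
$$\log r_u(t)=\bar\lambda\omega^2t+\mathrm{const}+O(m^{-2}). \tag{3.4}$$
So the transfer lasts $O(\omega^{-2}\log M)=o(\nu^{-2})$ and ends with $r_u=(1+o(1))R/10$. Since $\Omega r_z=hw$, (3.2) gives
$$\frac d{dt}r_u^2+P\frac d{dt}r_z^2=-w^2(1+P^3h^2+o(1)). \tag{3.5}$$
Along the curve, the quantity $E=|y|^2+|u|^2+|z|^2+2\phi$ equals $r_y^2+r_u^2+Pr_z^2$. Apart from its initial jump by $\nu^6$, it satisfies in both cases
$$-\dot E=\nu^2r_y^2+w^2(1+P^3h^2+o(1)) \tag{3.6}$$
on $\mathcal T_j$ and on the adjacent coasts. By (3.4), $E$ decreases by at most $(0.17+o(1))R^2$ during $\mathcal T_j$. Hence, on these intervals,
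$$r_y\ge R/2,\qquad r_u\le R/4,\qquad mr_z\le R/4. \tag{3.7}$$
By induction, $R\asymp1$ for every transfer. Moreover, $|\xi(t)|^2$ is nonincreasing up to an error $o(1)$, and it drops by an amount $\asymp1$ on each coast.

### 3.2. From the curve to a Legendre function

For integers $k\ge1$ in the domain of the curve, put $v^k=\xi(k-1)-\xi(k)$. Obtain $\tilde x^k$ from $v^k$ by dividing each nonzero component by $i\omega_j$ if its plane is then acting as $\Pi_j$, and by $i\Omega_j$ if it is acting as the auxiliary plane of $\mathcal T_j$. Set $V=\nu+w$ on each transfer and $V=\omega_j$ on $\mathcal C_j$.

On a transfer with an auxiliary plane, let $g(t)$ be the vector whose only nonzero components are
$$g_u=ie^{-i\omega t}\Big(\frac{\dot r_u}\omega+\frac{\omega r_u}2\Big),\qquad g_z=ie^{-i\Omega\int_0^tP}\Big(\frac{\dot r_z}\Omega+\frac{\Omega P^2r_z}2\Big).$$
Put $g=0$ elsewhere. On a coast, the couplings of the adjacent transfers vanish along the curve together with their gradients. Thus $\phi(\xi(k))$ and $\nabla\phi(\xi(k))$ are unambiguous.

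**Lemma 3.1.** *We have $\tilde x^k=\xi(k)+\nabla\phi(\xi(k))+g(k)+o(V(k))$. On each transfer together with the following coast,*
$$|g|\lesssim w,\qquad|\dot g|+|\ddot u|+|\ddot z|\lesssim\Omega w,\qquad\langle g,\dot\xi\rangle=o(w^2). \tag{3.8}$$

**Proof.** Let $\zeta=re^{-i\theta}$ with $\dot\theta=\varpi Q$, where $0<\varpi\le1$ and $|Q|\le2$. Taylor's formula gives
$$\frac{\zeta(k-1)-\zeta(k)}{i\varpi}=Q\zeta+ie^{-i\theta}\Big(\frac{\dot r}\varpi+\frac{\varpi Q^2r}2\Big)+O\Big(r\varpi^2+r|\dot Q|+|\dot r|+\frac{|\ddot r|}\varpi\Big). \tag{3.9}$$
The main terms are evaluated at $k$, and the quantities in the error are suprema over $[k-1,k]$.

Because $h$ has double zeros, the moduli are $C^{1,1}$ across the end of a transfer. From (3.2) and (3.3),
$$|\dot r_z|\lesssim\Omega w,\qquad|\ddot r_z|\lesssim\Omega^3w,\qquad|\dot r_u|\lesssim\omega w,\qquad|\ddot r_u|\lesssim\omega\Omega^2w,$$
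$$|\dot r_y|\lesssim\nu^2+w^2,\qquad|\ddot r_y|\lesssim\nu^4+\Omega^2w^2,\qquad|\dot P|\lesssim\Omega^2.$$
Since $w\Omega\lesssim\nu$, the error in (3.9) is $O(\Omega V)$ for $y$, $u$ and $z$. For a freely decaying component the tangential term vanishes and the error is $O(V^2)$. On the step containing the jump of $r_u$, we have $r_u,r_z=O(\nu^3)$, so the additional error is $O(\nu^2)$.

It remains to identify the main terms. Along the curve, in case (3.2),
$$\nabla_z\phi=(P-1)z,\qquad\nabla_y\phi=-\frac{iy}{r_y^2}\,\frac{\dot Pr_z^2}{2\nu}.$$
In case (3.3),
$$\nabla_u\phi=\tfrac32i\omega u,\qquad\nabla_y\phi=-\frac{iy}{r_y^2}\,\frac{3w^2}{2\nu}.$$
In both cases $\nabla_y\phi$ is the tangential term of (3.9) for $y$, and the remaining terms are as claimed.

The first two estimates in (3.8) follow from the derivative bounds above. Finally, in case (3.2),
$$-2\langle g,\dot\xi\rangle=\frac d{dt}r_u^2+w^2+P\frac d{dt}r_z^2+P^3h^2w^2,$$
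which is $o(w^2)$ by (3.5). $\square$

**Proposition 3.1.** *Let $L$ be sufficiently large in terms of $\kappa$ and $d$. Suppose that for every large $M$ there are a maximal monotone operator $B$ with $0\in B0$ and points $x^k=\tilde x^k+o(V(k))$ with $v^k\in Bx^k$. Then, for every $N$, one of these operators and some $f\in\mathcal F_\kappa$ generate a sequence (1.3) that starts in the unit ball and has*
$$|a^N|\gtrsim N^{-\alpha_1/(2\alpha_p)}.$$

**Proof.** Put $\phi_k=\phi(\xi(k))$ and
$$e_k=x^k-\xi(k)=\nabla\phi(\xi(k))+g(k)+o(V(k)). \tag{3.10}$$
We verify (2.1) at the points $\xi(k)$ with $\eta=K_0/L+o(1)$, where $K_0$ is absolute. Let $s\ne t$ be integer times, $\tau=|s-t|$ and $\Delta=|\xi(s)-\xi(t)|$.

All $\phi_k$ and $e_k$ are $o(1)$, so we may assume that $\Delta$ is below a small positive constant independent of $M$. Then no whole coast lies between $s$ and $t$. Hence both times belong to the union of one transfer and its adjacent coasts, where $V\asymp\nu+w$.

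By (3.7), the segment from $\xi(s)$ to $\xi(t)$ lies in the region where $|y|\ge R/4$, $|u|\le|y|$ and $m|z|\le|y|$. There $\nabla\phi$ is locally Lipschitz with constant $K_0/L$. This takes care of the values $\phi_k$ and the first term of (3.10). It also shows that $|E(s)-E(t)|\lesssim\Delta$.

Name the times so that $w:=w(t)\ge w(s)$.

*Claim: $\Delta\gtrsim\nu$. Moreover, either $w=o(\Delta)$, or else $w(s)>w/2$, $\tau\le1/\omega$ and $\Delta\gtrsim w\tau$.*

For $\tau\le1/\nu$, the rotation of $y$ gives $\Delta\gtrsim\nu\tau$. For $\tau\ge1/\nu$, (3.6) gives $\Delta\gtrsim\nu$. This proves the first assertion. If $w(s)\le w/2$, then $\Delta\ge w/(2\omega)$. Otherwise there are four cases.

- If $\tau\le1/\omega$, the rotation of $u$ gives $\Delta\gtrsim w\tau$.
- If $1/\omega\le\tau\le1/\nu$, then $\Delta\gtrsim\nu/\omega\gtrsim mw$.
- If $\tau\ge1/\nu$ and both times lie in the transfer, then $\omega^2\tau\ge1/(Lm)$. By (3.4), $\Delta\gtrsim r_u(t)/m=w/\Omega$.
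- If $\tau\ge1/\nu$ and one time lies in the following coast, then $r_u\asymp1$ between $s$ and $t$. By (3.6), $\Delta\gtrsim\omega^2/\nu\gtrsim w/\Omega$.

This proves the Claim.

In particular $\Delta\gtrsim V(s)+V(t)$, so the last term of (3.10) contributes $o(1)$ to $\eta$. So does $g$ when $w=o(\Delta)$. In the remaining case, (3.8) gives
$$|g(s)-g(t)|\lesssim\Omega w\tau=o(\Delta),$$
$$|\langle g(t),\xi(s)-\xi(t)\rangle|\le o(w^2\tau)+O(\Omega w^2\tau^2)=o(\Delta^2),$$
and likewise with $g(s)$ in place of $g(t)$. This establishes (2.1).

Choose $L$, and then $M$, so large that the function $\Phi$ of Lemma 2.1 has a $(1-1/\kappa)$-Lipschitz gradient. Then $H=\frac12|\cdot|^2+\Phi$ and $f=H^*$ belong to $\mathcal F_\kappa$. Since $\nabla H(\xi(k))=x^k$, we have $\nabla f(x^k)=\xi(k)$, and so the points $x^k$ satisfy (1.3).

These points lie in the unit ball, there are at least $M^{2\alpha_p}+2$ of them, and the last residual is $\gtrsim\omega_1$. Take a sufficiently large $M\asymp N^{1/(2\alpha_p)}$ and keep the last $N+2$ points. $\square$

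### 3.3. The lower bounds

If $d$ is odd, we add a coordinate in which both $B$ and the iterates vanish.

**Theorem 3.1.** *For $\kappa>1$ and $d\ge2$, we have $\mathcal R_N^{\rm sk}\gtrsim N^{-1/F_{n+2}}$.*

**Proof.** For $n=1$, take $f=\frac12|\cdot|^2$ and $B=iN^{-1/2}$, as in [11]. For $n\ge2$, take $p=n$ and $\alpha_j=F_{j+2}$, so that $\beta_j=F_j$. The transfer $\mathcal T_1$ needs no auxiliary plane. For $j\ge2$ we have $\Omega_j=\omega_{j-1}$, and we use $\Pi_{j-1}$ as the auxiliary plane. Proposition 3.1 applies with $B=\operatorname{diag}(i\omega_1,\dots,i\omega_n)$ and $x^k=\tilde x^k$. $\square$

A nonlinear operator can make one plane rotate with different frequencies at very different amplitudes. This allows auxiliary planes to be reused.

**Theorem 3.2.** *For $\kappa>1$ and $d\ge2$, we have $\mathcal R_N^{\rm mon}\gtrsim N^{-2^{5-n}}$.*

**Proof.** For $n\le6$ this follows from Theorem 3.1. Otherwise take $p=n-4$ main planes and four extra planes. Define $\alpha_1=4$ and $\alpha_{j+1}=2\alpha_j-\beta_j$, where
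$$\beta_1=\dots=\beta_4=1,\qquad\beta_{2l+3}=\beta_{2l+4}=2^{l+2}\quad(l\ge1).$$
Since $\sum_j\beta_j2^{-j-1}=27/32$, we have $2^j<\alpha_j<2^{j+1}$ for $j\ge2$.

The transfers $\mathcal T_j$ with $j\le4$ each receive an extra plane. The transfer $\mathcal T_{2l+3}$ receives $\Pi_l$, and $\mathcal T_{2l+4}$ receives the auxiliary plane of $\mathcal T_l$. For $j\in\{2l+3,2l+4\}$, both $\beta_j$ and $\alpha_j-\beta_j$ exceed $\alpha_{l+1}$. Thus
$$m_j^{-1}=o(\omega_{l+1}),\qquad\Omega_j<\omega_{l+1}. \tag{3.11}$$

Fix a plane and list its uses by increasing index, $j_0<j_1<\cdots$. The use $j_0$ is as the main plane $\Pi_{j_0}$ or as an extra plane, and all the others are auxiliary. The corresponding frequencies satisfy $\varpi_0>\varpi_1>\cdots$ by (3.11).

Let $T_0v=v/(i\varpi_0)$. For $q\ge1$, let $B_q$ be the inverse of the skew map $v\mapsto(\varpi_q^{-1}-\varpi_{q-1}^{-1})v/i$. Let $N_q$ be the normal cone operator of the closed disc of radius $1/m_{j_q}$ about $0$, and put $T_q=(B_q+N_q)^{-1}$. The operator $T_q$ is monotone and takes its values in that disc. Its values are nonempty, because a continuous variational inequality on a compact convex set has a solution. Also, $B_q^{-1}v\in T_qv$ whenever $|v|\le\omega_{j_q}$.

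Put $T=\sum_qT_q$, and let $v$ be the component of $v^k$ in our plane during the use $j_q$. If $q\ge1$, then $|v|\le(4+o(1))\omega_{j_q}\max r_u\le\omega_{j_q}$. So, for every $q$, the linear values of $T_0,\dots,T_q$ are available at $v$, and they add up to $v/(i\varpi_q)$. By (3.11), the later terms contribute $o(\omega_{j_q+1})=o(V(k))$. When the plane is at rest we use $0\in T0$.

Let $B$ be a maximal monotone extension of the product of the operators $T^{-1}$ over all planes. Proposition 3.1 applies, and $\alpha_1/(2\alpha_p)<2^{1-p}=2^{5-n}$. $\square$

## 4. The Rate of Convergence for Skew-Symmetric Operators

In this section we show that Theorem 3.1 is optimal. Let $B\ne0$ be skew-symmetric. After a translation and an orthogonal change of variables, $x^*=0$ and
$$B=\operatorname{diag}(i\omega_1,\dots,i\omega_p)\oplus0,\qquad\omega_1\ge\dots\ge\omega_p>0,\quad p\le n.$$
Write $H=f^*$, $\xi^k=\nabla f(x^k)$ and $v^k=\xi^{k-1}-\xi^k=Bx^k$. Since $D_f(0,x^k)$ is nonincreasing, $|x^k|\le\kappa$. We use the convention $\omega_0^{-1}=0$.

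### 4.1. An adiabatic estimate

**Proposition 4.1.** *Fix $1\le j\le p$. Suppose that, for $k_0<k\le k_1$, the part of $v^k$ in the planes $j+1,\dots,p$ has norm at most $\sigma$. Then the $j$-th component of $v^{k_1}$ satisfies*
$$|v_j^{k_1}|\lesssim(k_1-k_0)^{-1/2}+\sigma\big(1+\omega_j^{-1/2}+\omega_{j-1}^{-1}\big).$$

**Proof.** Put $\omega=\omega_j$ and $\Omega=\omega_{j-1}$. Write $\xi=(z,u,y)$ and $x=(x_z,x_u,x_y)$. Here $z$ comprises the planes before the $j$-th, $u$ is the $j$-th plane, and $y$ comprises all remaining coordinates. If $j=1$, all terms involving $z$ are omitted. Let
$$G(u,y)=\min_zH,\qquad G_0(y)=\min_{z,u}H,\qquad E_k=H(\xi^k)-G_0(y^k).$$
By Lemma 2.3, $E_k\asymp|x_z^k|^2+|x_u^k|^2$. Hence $E_k\lesssim1$ and $|v^k|^2\gtrsim\omega^2E_k$.

Skew symmetry gives $\langle x^k,v^k\rangle=0$ and $\langle x_y^k,y^k-y^{k-1}\rangle=0$. With Lemma 2.3 this yields
$$H(\xi^{k-1})-H(\xi^k)\asymp|v^k|^2,\qquad|G_0(y^k)-G_0(y^{k-1})|\lesssim\sigma\sqrt{E_k}+\sigma^2. \tag{4.1}$$
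In particular,
$$\sqrt{E_k}\le\sqrt{E_{k-1}}+O(\sigma). \tag{4.2}$$

If $\omega\ge1$, then (4.1) and $E_k\lesssim|v^k|^2$ imply $E_k+c|v^k|^2\le E_{k-1}+O(\sigma^2)$ for some $c>0$. So $E_k$ and $|v^k|^2$ decay geometrically down to $O(\sigma^2)$, and the assertion follows.

Assume now that $\omega<1$. Put $\ell=\sigma/\omega$ and
$$S_k=\{u:G(u,y^k)\le H(\xi^k)\},\qquad\rho_k=\sqrt{\operatorname{area}S_k}\asymp\sqrt{E_k}.$$
When $\rho_k>0$, the boundary of $S_k$ is a periodic orbit of
$$\gamma'=-i\nabla_uG(\gamma,y^k). \tag{4.3}$$
Its speed and length are both $\asymp\rho_k$, so its period is $T\asymp1$. Put $\tau=\lceil T/\omega\rceil$ and $\rho_*=K\ell(\omega^{-1/2}+\Omega^{-1})$, where $K$ is a large constant.

*Claim: If $\rho_k>\rho_*$ and $k_0\le k\le k_1-\tau$, then $\rho_{k+\tau}\le(1-c\omega)\rho_k$, where $c>0$ is a constant.*

Write $\rho=\rho_k$, so that $\ell\le\rho/K$, and set
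$$Q=\sum_{t=1}^\tau|v^{k+t}|^2,\qquad b=\frac1\tau\sum_{t=1}^\tau|x_z^{k+t}|,\qquad\Theta=\frac Q\rho+\ell+b+\omega\rho.$$
For $1\le t\le\tau$, (4.1) and (4.2) give
$$E_k-O(Q+\ell\rho)\le E_{k+t}\lesssim\rho^2. \tag{4.4}$$
Summing the inequalities $|v^{k+t}|^2\gtrsim\omega^2E_{k+t}$ and $|v^{k+t}|\ge\Omega|x_z^{k+t}|$, we obtain for large $K$
$$Q\gtrsim\omega\rho^2,\qquad Q\gtrsim\Omega^2b^2/\omega,\qquad\text{and hence}\qquad Q\gtrsim\Omega b\rho. \tag{4.5}$$

We next compare the iterates with $\partial S_k$. By Lemma 2.3,
$$u^{k+t}-u^{k+t-1}=-i\omega\nabla_uG(u^{k+t-1},y^k)+\omega\,O\big(|x_z^{k+t}|+\ell+\omega\rho\big).$$
Let $\tilde\gamma$ solve (4.3) with $\tilde\gamma(0)=u^k$. Gronwall's inequality gives
$$|u^{k+t}-\tilde\gamma(\omega t)|\lesssim\ell+b+\omega\rho\qquad(1\le t\le\tau).$$

Let $h=H(\xi^k)-G(u^k,y^k)\ge0$, and choose $t$ with $|x_z^{k+t}|\le b$. The function $G-G_0$ is nonnegative with Lipschitz gradient, so its square root is Lipschitz. Its value at $(\tilde\gamma(\omega t),y^k)$ is $E_k-h$. Therefore
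$$\sqrt{E_{k+t}}\le\sqrt{E_k-h}+O(\ell+b+\omega\rho).$$
Together with (4.4), this gives $h/\rho\lesssim\Theta$.

By convexity along the ray from the minimizer of $G(\cdot,y^k)$ through $u^k$, the distance from $u^k$ to $\partial S_k$ is $O(h/\rho)$. Thus some solution $\gamma$ of (4.3) on $\partial S_k$ satisfies $|u^{k+t}-\gamma(\omega t)|\lesssim\Theta$ for $1\le t\le\tau$. By Lemma 2.3 and a Riemann sum estimate, the means
$$\eta=\frac1T\int_0^T\nabla_yG(\gamma(s),y^k)\,ds,\qquad\bar x_y=\frac1\tau\sum_{t=1}^\tau x_y^{k+t}$$
satisfy $|\eta-\bar x_y|\lesssim\Theta$. The vector $y^{k+\tau}-y^k=-\tau B\bar x_y$ has norm $O(\ell)$ and is orthogonal to $\bar x_y$. Hence
$$|\langle\eta,y^{k+\tau}-y^k\rangle|\lesssim\ell\Theta. \tag{4.6}$$

For $u\in S_{k+\tau}$, the convexity of $G$ gives
$$\langle\nabla_uG(\gamma(s),y^k),u-\gamma(s)\rangle\le H(\xi^{k+\tau})-H(\xi^k)-\langle\nabla_yG(\gamma(s),y^k),y^{k+\tau}-y^k\rangle.$$
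Maximize over $u$ and integrate over one period. Since $\nabla_uG=|\gamma'|\mathbf n$ on $\partial S_k$, Lemma 2.2, (4.1) and (4.6) yield
$$2\rho(\rho_{k+\tau}-\rho)\le-c'Q+O(\ell\Theta)$$
with a constant $c'>0$. By (4.5),
$$\frac{\ell\Theta}Q\lesssim\frac\ell\rho+\frac{\ell^2}{\omega\rho^2}+\frac\ell{\Omega\rho}\lesssim\frac1K.$$
For large $K$, the Claim now follows from $Q\gtrsim\omega\rho^2$.

Starting at $k_0$, advance by $\tau$ steps when $\rho_k>\rho_*$ and by one step otherwise. Use (4.2) for the single steps and for the last, incomplete block. This gives
$$\rho_{k_1}\lesssim\rho_*+\exp\big(-c''\omega^2(k_1-k_0)\big)$$
with a constant $c''>0$. Since $|v_j^{k_1}|\lesssim\omega\rho_{k_1}$ and $\omega e^{-c''\omega^2t}\lesssim t^{-1/2}$, the proof is complete. $\square$

### 4.2. The Fibonacci recursion

**Theorem 4.1.** *We have $\mathcal R_N^{\rm sk}\lesssim N^{-1/F_{n+2}}$.*

**Proof.** We may assume $N>p$. Let $s_j$ be the maximum of $|(v_j^k,\dots,v_p^k)|$ over the last $j\lfloor N/(p+1)\rfloor$ indices $k\le N+1$, and put $s_{p+1}=0$. Then $s_j\lesssim\min(1,\omega_j)$, and Proposition 4.1 gives
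$$s_j\lesssim N^{-1/2}+s_{j+1}\big(1+\omega_j^{-1/2}+\omega_{j-1}^{-1}\big). \tag{4.7}$$

Write $s_1=\theta^2$, and assume $\theta>0$. Suppose that $s_l\gtrsim\theta^{F_{l+2}}$ for all $l\le j$; this is true for $j=1$. Then also $\omega_l\gtrsim\theta^{F_{l+2}}$ for $l\le j$. Since $\theta\lesssim1$ and $F_{j+2}\le2F_{j+1}$, the bracket in (4.7) is $O(\theta^{-F_{j+1}})$. Consequently
$$\theta^{F_{j+2}}\lesssim N^{-1/2}\qquad\text{or}\qquad s_{j+1}\gtrsim\theta^{F_{j+2}+F_{j+1}}=\theta^{F_{j+3}}.$$
As $s_{p+1}=0$, the first alternative occurs for some $j\le p\le n$. Therefore $|a^N|\le\theta^2\lesssim N^{-1/F_{n+2}}$. $\square$

## 5. The Rate of Convergence of the Proximal-Projection Method

In this section we prove the upper bounds in (1.5). The tool is an approximate version of the $D_f$-nonexpansivity poles used in [5].

### 5.1. Approximate poles

Consider (1.2) under Assumption 1.1, and write $D=D_f$. We number the iterates backward: $y_s=x^{N+1-s}$ for $0\le s\le N+1$. For $s\ge1$, put
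$$w_s=|a^{N+1-s}|,\qquad v_s=\nabla f(y_s)-\nabla f(y_{s-1}),\qquad\Delta_s(p)=D(p,y_s)-D(p,y_{s-1}).$$
The function $\Delta_s$ is affine with gradient $-v_s$. After a translation and the subtraction of an affine function from $f$, we may assume $y_0=0$, $f(0)=0$ and $\nabla f(0)=0$. Let $\delta(T)=\max_{s\le T}|y_s|$. All intervals below consist of integers.

**Definition 5.1.** A point $p$ is an *$\epsilon$-pole on $[1,T]$* if $\Delta_s(p)\ge w_s^2/(4\kappa)-\epsilon$ for $1\le s\le T$.

**Lemma 5.1.** *The point $x^*$ is a $0$-pole, $|y_s-y_{s-1}|\lesssim w_s$, and*
$$\Delta_s(y_t)+\Delta_t(y_s)\ge w_s^2/(4\kappa)-4\kappa^3w_t^2\qquad(s,t\ge1). \tag{5.1}$$
*Moreover, for every interval $J\subseteq[1,T]$, the following hold with constants depending only on $\kappa$.*

(a) *The mean $p_J$ of the points $y_t$, $t\in J$, is an $\epsilon$-pole on $[1,T]$ with $\epsilon\lesssim(\delta(T)^2+\sum_Jw_t^2)/|J|$. Also, $\sum_J\Delta_s(p_J)\ge-O(\sum_Jw_s^2)$.*

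(b) *Each $y_t$, $t\in J$, is an $\epsilon$-pole on $[1,T]$ with $\epsilon\lesssim w_t\delta(T)+w_t^2$.*

(c) *If $p$ is an $\epsilon$-pole on $[1,T]$, then $\sum_J(w_s^2+|\Delta_s(p)|)\lesssim(|p|+\delta(T))\delta(T)+\epsilon|J|$.*

(d) *If $C=X$, then $\sum_{s\le T}w_s^2\lesssim\delta(T)^2$.*

**Proof.** For $p\in C$ we have $D(p,x^{k+1})\le D(p,u^k)$ by [5, Corollary 2.1]. Taking $p=x^k$ bounds the step length. In general we get
$$D(p,x^k)-D(p,x^{k+1})\ge\langle a^k,u^k-p\rangle+|a^k|^2/(2\kappa). \tag{5.2}$$
For $p=x^*$ the inner product is nonnegative, by $D_f$-coercivity.

Add (5.2) with $p=x^l$ to the same inequality with $k$ and $l$ interchanged. Since $\langle a^k-a^l,u^k-u^l\rangle\ge0$ and $|u^k-x^k|\le\kappa|a^k|$, the sum is at least $|a^k|^2/(2\kappa)-2\kappa|a^k||a^l|$. This implies (5.1).

Statements (a) and (b) follow from (5.1), summed over $t\in J$ or over $J\times J$ as appropriate. Here we use that sums of $\Delta_t$ telescope and that
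$$|D(p,y)-D(p,y')|\lesssim|y-y'|\,(|p-y|+|p-y'|).$$
The same two facts give (c), because $|\Delta_s(p)|\le\Delta_s(p)+2\epsilon$.

If $C=X$, then $u^k=x^{k+1}$. So (5.2) gives $\Delta_s(y_{t-1})+\Delta_t(y_{s-1})\ge(w_s^2+w_t^2)/(2\kappa)$, and summation proves (d). $\square$

The next lemma either finds an accurate pole close to the orbit or finds less accurate poles that span two new directions. We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

**Lemma 5.2.** *There is $c_0>0$, depending only on $\kappa$, with the following property. Suppose that $3T\le N+1$, $\delta:=\delta(T)>0$ and $\delta(3T)\le3\delta$. Suppose that a subspace $Y$ satisfies $\sum_{s\le3T}|P_Yv_s|\le\Gamma\delta$. Let $0<\varepsilon<c_0$ and*
$$E=\frac1T\Big(\delta^2+\sum_{s\le3T}w_s^2\Big).$$
*Then one of the following holds. All poles are on $[1,3T]$ and have norm at most $3\delta$, and the constants depend only on $\kappa,\Gamma,\varepsilon$.*

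(i) *There are a point $q=y_s$ with $s\le2T$ and $|q|\ge c_0\delta$, and an $O(E)$-pole $p$ with $|p-q|\le\varepsilon\delta$.*

(ii) *There are $O(E+\delta\sqrt E)$-poles $q,p_1,p_2$ with*
$$\operatorname{dist}(p_1-q,Y)\gtrsim\delta,\qquad\operatorname{dist}\big(p_2-q,\;Y+\mathbb R(p_1-q)\big)\gtrsim\delta.$$

**Proof.** By Lemma 5.1(a), $p_1=p_{[1,T]}$ is a $K_1E$-pole with $K_1=K_1(\kappa)$. Let $c_1=c_1(\kappa)$ be small, and put $\ell=\lceil c_1\delta^2/E\rceil\le T$.

We first find an interval $I\subseteq[1,2T]$ of length $\ell$ on which the mean of $|y_s|$ is at least $c_1\delta/2$. If $|p_1|\ge c_1\delta$, cover $[1,T]$ by at most $2T/\ell$ such intervals and take the best one. Otherwise choose $s_0\le T$ with $|y_{s_0}|=\delta$. For $s_0\le s<s_0+\ell$ we have
$$D(p_1,y_s)\ge D(p_1,y_{s_0})-K_1c_1\delta^2,$$
so $|y_s|\ge c_1\delta$ by (1.1) if $c_1$ is small. In both cases, at least $c_1\ell/12$ indices of $I$ satisfy $|y_s|\ge c_0\delta$, where $c_0=c_1/4$.

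Put $b_t=w_t^2+|\Delta_t(p_1)|+\delta|P_Yv_t|$. By Lemma 5.1(c), $\sum_Jb_t\lesssim(1+\Gamma)E(\ell+|J|)$ for all intervals $J\subseteq[1,3T]$. Apply the weak-type Hardy–Littlewood maximal inequality to $b$, restricted to $I$ and the $\ell$ indices preceding it. For a large $K_2=K_2(\kappa,\Gamma)$, we find $s\in I$ with $|y_s|\ge c_0\delta$ and
$$\sum_{s-\tau<t\le s}b_t\le K_2E\tau\qquad(1\le\tau\le s). \tag{5.3}$$
(For $\tau>\ell$ this bound is automatic.) By Lemma 5.1(b), $q=y_s$ is an $O(E+\delta\sqrt E)$-pole.

For $\eta\le\varepsilon$, let $\tau_\eta$ be the least $\tau$ with $|y_{s-\tau}-q|>\eta\delta$. It exists because $y_0=0$. Put $J_\eta=(s-\tau_\eta,s]$, so that $|p_{J_\eta}-q|\le\eta\delta$. Let $\varepsilon'$ be a small multiple of $\varepsilon$, depending on $\kappa$. Let $\beta>0$ be small in terms of $\kappa,\varepsilon',K_2$.

If $E\tau_\varepsilon\ge\beta\delta^2$, then (i) holds with $p=p_{J_\varepsilon}$, by Lemma 5.1(a) and (5.3).

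Otherwise $\sum_{J_\eta}b_t\le K_2\beta\delta^2$ for $\eta\in\{\varepsilon,\varepsilon'\}$. Put $q'=y_{s-\tau_\eta}$ and $g=\nabla f(q')-\nabla f(q)$. The steps in $J_\eta$ are shorter than $\eta\delta$. Hence, with constants depending only on $\kappa$,
$$|g|\asymp\eta\delta,\qquad D(q,q')\asymp\eta^2\delta^2.$$
Also $|P_Yg|\le K_2\beta\delta$. Apply the identity
$$\langle g,p-q\rangle=D(q,q')+\sum_{J_\eta}\Delta_t(p)$$
to $p_1$ and to $p_{J_\eta}$, using Lemma 5.1(a) for the latter. The unit vector $\mathbf n_\eta$ in the direction of $g-P_Yg$ then satisfies
$$\mathbf n_\eta\perp Y,\qquad\langle\mathbf n_\eta,p_1-q\rangle\asymp\eta\delta,\qquad\langle\mathbf n_\eta,p_{J_\eta}-q\rangle\asymp\eta\delta,$$
again with constants depending only on $\kappa$. This gives the first distance bound in (ii).

Put $p_2=p_{J_{\varepsilon'}}$. For a suitable $\theta\asymp\varepsilon'/\varepsilon$, the vector $\mathbf n_{\varepsilon'}-\theta\mathbf n_\varepsilon$ is orthogonal to $Y$ and to $p_1-q$. Since $\theta$ is small, its inner product with $p_2-q$ is $\gtrsim\varepsilon'\delta$. This gives the second bound.

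Finally, (5.3) implies $\varepsilon'\delta\lesssim\sum_{J_{\varepsilon'}}w_t\le\tau_{\varepsilon'}\sqrt{K_2E}$. So $p_2$ is an $O(E+\delta\sqrt E)$-pole by Lemma 5.1(a). $\square$

### 5.2. A quantitative convergence theorem

**Theorem 5.1.** *Under Assumption 1.1, the method (1.2) satisfies $|a^N|\lesssim N^{-2^{-n-1}}$. If $C=X$, then $|a^N|\lesssim N^{-2^{-n}}$.*

**Proof.** We proceed in stages. Stage $j$ produces numbers $T_j,\delta_j,\sigma_j$ with $\delta(T_j)\le\delta_j\le\sigma_jT_j$, and one or three $\sigma_j\delta_j$-poles on $[1,T_j]$ of norm at most $3\delta_j$. The sequences $T_j$ and $\delta_j$ will be nonincreasing, and $\sigma_j$ will be increasing. We also maintain a subspace $Y$.

Start with $T_0=N+1$, $\delta_0=2\kappa$, $\sigma_0=\delta_0/T_0$, the pole $x^*$, and $Y=\{0\}$. Fix a small $\varepsilon>0$ and a large $\Lambda\ge3$, both depending only on $\kappa$.

After stage $j$, put $\sigma=\Lambda\sigma_j$, and stop if $\delta(1)<\sigma$. Otherwise let $T$ be the largest integer in $[1,T_j]$ with $\delta:=\delta(T)\ge\sigma T$. Then $3T\le T_j$ and $\delta(3T)<3\sigma T\le3\delta$. Lemma 5.1(c), applied to a pole of stage $j$, and Lemma 5.1(d) show that the number $E$ of Lemma 5.2 satisfies
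$$E\lesssim\sigma_j\delta_j,\qquad\text{and}\qquad E\lesssim\sigma_j\delta\quad\text{if }C=X. \tag{5.4}$$
If $p,p'$ are poles of a stage $l\le j$, Lemma 5.1(c) also gives
$$\sum_{s\le3T}|\langle v_s,p-p'\rangle|=\sum_{s\le3T}|\Delta_s(p)-\Delta_s(p')|\lesssim\delta_l\delta. \tag{5.5}$$

We take for $Y$ the span of the vectors $(p_1-q)/\delta_l$ and $(p_2-q)/\delta_l$ from all earlier stages in which alternative (ii) occurred. These vectors have norm at most $6$, and each is at a distance bounded below from the span of its predecessors. By (5.5) and induction on $\dim Y$, the hypothesis of Lemma 5.2 holds with $\Gamma$ depending only on $\kappa$ and $\dim Y$.

The poles supplied by that lemma are those of stage $j+1$. We set $T_{j+1}=T$, $\delta_{j+1}=\delta$ and, with a sufficiently large constant $K$,
$$\sigma_{j+1}=KE/\delta\ \text{ in case (i)},\qquad\sigma_{j+1}=K(E/\delta+\sqrt E)\ \text{ in case (ii)}. \tag{5.6}$$
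Since $E/\delta\ge\delta/T\ge\sigma$, all required properties persist. Case (ii) raises $\dim Y$ by two, so it occurs at most $n$ times.

*Claim: Case (i) occurs at most $O(1)$ times.*

Let $l<j$ be two such stages, with points $p^{(l)},q^{(l)}$ and $q=q^{(j)}$. The pole property of $p^{(l)}$ gives
$$\langle\nabla f(q),q-p^{(l)}\rangle-f(q)=D(p^{(l)},q)-D(p^{(l)},0)\ge-2\sigma_l\delta_lT_j\ge-\frac2\Lambda\delta_l\delta_j.$$
Suppose that $|q^{(l)}/\delta_l-q/\delta_j|\le\varepsilon$. Then $|p^{(l)}-\lambda q|\le2\varepsilon\delta_l$, where $\lambda=\delta_l/\delta_j\ge1$. Since $\langle\nabla f(q),q\rangle\ge f(q)$, the left-hand side above is at most
$$-\lambda f(q)+6\kappa\varepsilon\delta_l\delta_j\le\Big(-\frac{c_0^2}{2\kappa}+6\kappa\varepsilon\Big)\delta_l\delta_j.$$
This is a contradiction for small $\varepsilon$ and large $\Lambda$. Thus the points $q^{(j)}/\delta_j$ are $\varepsilon$-separated in the ball of radius $3$, which proves the Claim.

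The process therefore stops at some stage $J=O(1)$. Note that $\sigma_j\lesssim1$ for $j<J$.

If $C=X$, then (5.4) and (5.6) give $\sigma_{j+1}\lesssim\sigma_j$ in case (i) and $\sigma_{j+1}\lesssim\sqrt{\sigma_j}$ in case (ii). Hence
$$|a^N|=w_1\lesssim\delta(1)<\Lambda\sigma_J\lesssim N^{-2^{-n}}.$$
In general, the same two recursions hold for the products $\sigma_j\delta_j$. Lemma 5.1(c), with $T=1$ and a pole of stage $J$, gives
$$w_1^2\lesssim\delta_J\delta(1)+\sigma_J\delta_J\lesssim\sigma_J\delta_J\lesssim N^{-2^{-n}}.\qquad\square$$

### 5.3. Consequences

Theorems 3.1, 3.2, 4.1 and 5.1 together prove (1.4) and (1.5).

**Corollary 5.1.** *Let $\kappa>1$ and $d\ge2$.*

(a) *The Euclidean rate $\mathcal R_N^{\rm mon}=O(N^{-1/2})$ holds if and only if $d\le3$.*

(b) *If $d\ge36$, then $\mathcal R_N^{\rm mon}/\mathcal R_N^{\rm sk}$ grows at least like a positive power of $N$. In contrast with the Euclidean case, skew-symmetric matrices are then not the worst monotone operators.*

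**Proof.** Statement (a) follows from Theorem 5.1 with $n=1$ and Theorem 3.1 with $n\ge2$. Statement (b) follows from Theorems 3.2 and 4.1, since $2^{n-5}>F_{n+2}$ for $n\ge18$. $\square$

We have not determined the exact exponent for general monotone operators when $d\ge4$. For $d=4$ and $d=5$, our results place it between $1/4$ and $1/3$. The upper bounds also do not cover the varying constraint sets allowed in [5], although the lower bounds apply to that more general method as well.
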